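\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Kn}{\mathcal{K}_n}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Causal Inference by Iterated Regression Kink Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantile regression kink design identifies the average marginal effect at each quantile of the outcome, but not the distribution of effects among individuals.
We determine how much more a known deterministic policy can reveal when its running variables are endogenous.
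Responses are assumed smooth in the treatment, and responses and sorting continuously differentiable in the running variables.
Every locally bounded policy has a local degree $k\in\{1,2,\dots,\infty\}$, equal to two at an ordinary kink.
If individual responses are linear in the treatment, the first $k-1$ moments of the individual effect are identified without rank invariance.
No higher moment is identified when the random coefficients have a positive continuous density.
For continuous piecewise affine policies, $k>j$ holds exactly at the $j$-fold kinks of kinks.
There an iterated Wald ratio recovers the $j$-th derivative of the dose-response function, with no linearity assumption.
At such a corner formed by $j+1$ pieces in general position, with $d$ running variables and H\"older smoothness $s>1$, the minimax rate for the $j$-th moment in the linear model is $n^{-1/q}$, where $q=3(s/(s-1))^j-1+(d-j)/s$.
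The highest-quarter formula of unemployment insurance has corners of degree up to five.
\end{abstract}

\section{Introduction}

Following Nielsen, S\o rensen and Taber (2010), Landais (2015), and Card, Lee, Pei and Weber (2015), empirical researchers use kinks in policy formulas to estimate causal effects.
To study how these effects vary, Chiang and Sasaki (2019) analyze the quantile regression kink design (QRKD), whose estimand is
\begin{equation}\label{eq:qrkd}
QRKD(\tau)=\frac{\partial_xQ_{Y|X}(\tau\mid x_0^+)-\partial_xQ_{Y|X}(\tau\mid x_0^-)}{b'(x_0^+)-b'(x_0^-)}.
\end{equation}
Here $b$ is the policy, $X$ is the running variable, and $Y=g(b(X),X,\varepsilon)$ with multidimensional unobservables $\varepsilon$ that may depend on $X$.
They show that (\ref{eq:qrkd}) averages the marginal effects of the individuals at the $\tau$-th outcome quantile.

Such averages leave basic questions about heterogeneity open.
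How dispersed are the individual effects, and what share of them is negative?
A flat QRKD curve is compatible with a common effect and also with widely dispersed effects.
Rank invariance removes the ambiguity by assuming that people with the same outcome have the same effect.
This paper asks which policies remove it by design.

Our starting point is that policy formulas usually depend on several variables, and their kinks meet.
In the application of Chiang and Sasaki, the benefit is a capped fraction of the highest of four quarterly earnings.
It has a kink at the cap and, below the cap, a kink wherever the two highest quarters tie.
Along these kinks the QRKD is a function of location.
Where they meet, this function has a kink of its own, and a second Wald ratio can be taken.

We develop this observation into an exact characterization.
Throughout, responses are smooth in the treatment, and responses and the density of $\varepsilon$ are continuously differentiable in $x\in\R^d$.
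For a continuous policy, let the \emph{degree} $k(x_0)$ be the least $k$ such that
\begin{equation}\label{eq:algebraic}
b(x)^k+p_{k-1}(x)b(x)^{k-1}+\dots+p_0(x)=0
\end{equation}
near $x_0$ for some continuously differentiable $p_0,\dots,p_{k-1}$.
Section \ref{sec:general} extends the definition to policies with jumps.
We obtain three results.

First, the degree measures what the policy identifies.
For a continuous policy, the $j$-th derivative of the dose-response function is identified if and only if $j<k(x_0)$ (Theorem \ref{th:general}).
For any locally bounded policy, if $Y=A+Gb(X)$ with $(A,G)$ dependent on $X$ and having a positive continuous density, then
\[
\E[G^j\mid X=x_0]\text{ is identified}\quad\Longleftrightarrow\quad j<k(x_0).
\]
Where the policy is continuous, we also find the identified set for the joint law of $(Y,G)$ up to closure (Theorem \ref{th:rc}).
An ordinary kink gives the mean effect, a point of degree three gives the variance, and a point of infinite degree gives the whole distribution under an exponential moment condition.

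Second, the degree can be read off the formula.
For continuous piecewise affine policies, and for locally Lipschitz policies of one variable, $k(x)>j$ holds exactly on the set obtained by taking kinks of kinks $j$ times (Theorem \ref{th:geometry}).
No further smoothness in $x$ is needed as $j$ grows.

Third, we find the statistical cost of each iteration.
At a corner of order $j$ with $j+1$ affine pieces in general position, and under H\"older smoothness $s>1$, the minimax rate for $\E[G^j\mid X=x_0]$ is $n^{-1/q}$ with
\begin{equation}\label{eq:q}
q=3\Big(\frac{s}{s-1}\Big)^j-1+\frac{d-j}{s}
\end{equation}
(Theorems \ref{th:est} and \ref{th:lower}).
For $d=j=1$ this is the familiar rate $n^{-(s-1)/(2s+1)}$ for a first derivative.
The optimal estimator uses a different bandwidth at each level of the iteration, and it has a Gaussian limit when undersmoothed.

Literature:
The interpretation of quantile derivatives as average marginal effects is due to Hoderlein and Mammen (2007) and Sasaki (2015).
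After Chiang and Sasaki (2019), distributional kink designs were developed by Chen, Chiang and Sasaki (2020) for binary treatments, by Wang and Zhang (2025) for smooth functionals, and by Schindl and Wasserman (2026) for Wasserstein derivatives.
These papers use one kink in one running variable and identify features of marginal outcome distributions.
Cattaneo, Titiunik and Yu (2025) study average effects along a discontinuity boundary with several running variables.
The correlated random coefficient model is usually identified through instruments (Heckman and Vytlacil, 1998; Masten and Torgovitsky, 2016).
The closest result to our moment count is that an \emph{exogenous} regressor with $k$ support points identifies $k-1$ moments of random coefficients (Hermann and Holzmann, 2025, Proposition 2; see also Beran and Hall, 1992, and Botosaru and Powell, 2026).
In our setting there is no instrument, and the treatment has a single support point given $X$.
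Our proofs borrow Mather's (1968) division theorem, the interpolation polynomials of Gontcharoff (1930), and the null functions of tomography with finitely many projections (Louis, 1981).
The iterated kink sets are in the spirit of Glaeser's (1958) approach to extending differentiable functions.

\section{Causal Interpretation of Iterated Kinks}

Section \ref{sec:illustration} explains the argument for one corner.
Sections \ref{sec:general} and \ref{sec:geometry} treat general policies and nonseparable structures, and Section \ref{sec:rc} turns to the distribution of individual effects.
We write $t$ for the treatment level, $Q_\tau(t,x)$ for the $\tau$-th quantile of $g(t,x,\varepsilon)$ given $X=x$, and $D_v$ for the one-sided derivative in direction $v$.

\subsection{Illustration: Two Quarters and a Cap}\label{sec:illustration}

Let $b(x)=\min\{\max(x_1,x_2),0\}$, with earnings and benefits measured from the cap.
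This policy has kinks along the three rays spanned by
\[
v_1=(-1,0),\qquad v_2=(0,-1),\qquad v_3=(-1,-1).
\]
At a point $x$ on one of them, the ratio (\ref{eq:qrkd}) taken across the ray gives $QRKD_1(\tau\mid x)=\partial_tQ_\tau(b(x),x)$.
Differentiating \emph{along} the ray at the origin gives
\[
D_{v_l}QRKD_1(\tau\mid0)=\partial_t^2Q_\tau(0,0)\,D_{v_l}b(0)+\nabla_x\partial_tQ_\tau(0,0)\cdot v_l .
\]
The last term reflects sorting on gains and direct effects of $x$.
It is linear in $v_l$, and $v_1+v_2-v_3=0$.
The slopes $D_{v_l}b(0)$ are $0$, $0$ and $-1$.
Hence
\[
(D_{v_1}+D_{v_2}-D_{v_3})\,QRKD_1(\tau\mid0)=\partial_t^2Q_\tau(0,0).
\]

The same two steps apply to the conditional variance.
If $Y=A+Gb(X)$, then
\[
\Var(Y\mid x)=\Var(A\mid x)+2\Cov(A,G\mid x)\,b(x)+\Var(G\mid x)\,b(x)^2,
\]
and the iterated ratio equals $2\Var(G\mid X=0)$.
The three unknown coefficients need only be continuously differentiable.

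\subsection{General Result: The Degree of a Policy}\label{sec:general}

Call a function $F(t,x)$ \emph{regular} if $\partial_t^rF$ exists and is $C^1$ in $(t,x)$ for every $r\ge0$.

\begin{assumption}\label{a:policy}
$X$ takes values in an open set $\X\subset\R^d$ and has a positive density $f_X$ there.
The policy $b:\X\to\R$ is known, Borel and locally bounded.
\end{assumption}

\begin{assumption}\label{a:smooth}
(i) $Y=g(b(X),X,\varepsilon)$, where $g$ is measurable and $g(\cdot,\cdot,\epsilon)$ is regular for every $\epsilon\in\R^M$.
(ii) Given $X=x$, $\varepsilon$ has a density $f(\epsilon\mid x)$ that is $C^1$ in $x$.
(iii) On each compact set of $(t,x)$ and for each $r$, $|\partial_t^rg|+|\nabla_x\partial_t^rg|$ is bounded by a polynomial in $|\epsilon|$, and $f+|\nabla_xf|$ is bounded by a function of $\epsilon$ with finite moments of all orders.
\end{assumption}

Part (ii) is the usual smooth sorting condition of kink designs, imposed here on the whole vector $x$.
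A \emph{test function} is a smooth $\varphi:\R\to\R$ whose derivatives have polynomial growth.
By dominated convergence,
\[
F_\varphi(t,x)=\int\varphi(g(t,x,\epsilon))f(\epsilon\mid x)\,d\epsilon
\]
is regular for each test function.
Statements about $Q_\tau$ refer to structures in which $Q_\tau$ is also regular.
The identified set of a parameter is the set of its values over the admissible structures that generate the same law of $(Y,X)$.

Let $\Gamma\subset\R\times\X$ be the support of $(b(X),X)$, and let $\Gamma(x)=\{t:(t,x)\in\Gamma\}$.
A \emph{policy polynomial} at $z\in\Gamma$ is a function
\[
P(t,x)=t^m+p_{m-1}(x)t^{m-1}+\dots+p_0(x),\qquad p_i\in C^1,
\]
that vanishes on $\Gamma$ in a neighborhood of $z$.
The \emph{multiplicity} $m(z)$ is the least degree of such a polynomial, and is $\infty$ if there is none.
The \emph{degree} of the policy at $x$ is
\[
k(x)=\sum_{t\in\Gamma(x)}m(t,x).
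\]
For continuous $b$ this agrees with (\ref{eq:algebraic}).
Suppose that $b$ is a continuous selection from finitely many $C^1$ functions $\ell_i$, called its pieces.
Multiplying the factors $t-\ell_i$ shows that
\begin{equation}\label{eq:pieces}
k(x)\le\#\{i:\ell_i(x)=b(x)\}.
\end{equation}
An ordinary kink has degree two, and so does an ordinary jump.

The following lemma, proved in Appendix \ref{app:prep}, connects the degree to regular functions.

\begin{lemma}\label{lem:prep}
Suppose that Assumption \ref{a:policy} holds.
(i) If $F$ is regular and vanishes on $\Gamma$ near $z\in\Gamma$, then $\partial_t^jF(z)=0$ for all $j<m(z)$.
(ii) If $k(x_0)<\infty$, there is a monic polynomial $P(t,x)$ in $t$, with $C^1$ coefficients near $x_0$, such that $P(b(x),x)=0$ for almost every $x$ near $x_0$ and $P(t,x_0)=\prod_{u\in\Gamma(x_0)}(t-u)^{m(u,x_0)}$.
\end{lemma}

\begin{theorem}\label{th:general}
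Suppose that Assumptions \ref{a:policy} and \ref{a:smooth} hold, and let $z=(t_0,x_0)\in\Gamma$.
\\(i) If $j<m(z)$, then $\partial_t^jF_\varphi(z)$ is identified for every test function, and so is $\partial_t^jQ_\tau(z)$.
\\(ii) If $j\ge m(z)$, then the identified sets of $\partial_t^jQ_\tau(z)$ and of $\E[\partial_t^jg(t_0,x_0,\varepsilon)\mid X=x_0]$ both equal $\R$.
\end{theorem}

\begin{proof}
(i) Two observationally equivalent structures have the same $F_\varphi(b(x),x)$ and $Q_\tau(b(x),x)$ for almost every $x$.
By continuity, the differences vanish on $\Gamma$, and Lemma \ref{lem:prep} (i) applies.

(ii) Let $P$ be a policy polynomial of degree $m=m(z)$.
Lemma \ref{lem:prep} (i) gives $P(t,x_0)=(t-t_0)^m$.
Take a smooth cutoff $\zeta$ that equals one near $z$ and is supported in the neighborhood where $P$ vanishes on $\Gamma$.
For any $c\in\R$, add $c\,\zeta(t,x)(t-t_0)^{j-m}P(t,x)$ to $g$.
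This preserves the assumptions and leaves $Y$ unchanged almost surely, but it adds $c\,j!$ to both parameters.
\end{proof}

\subsection{Kinks of Kinks}\label{sec:geometry}

We next compute the degree from the shape of a continuous policy.
Let $K_0=\X$ and
\[
K_{j+1}=\{x\in K_j:\text{ no $C^1$ function agrees with $b$ on $K_j$ in a neighborhood of }x\}.
\]
These sets are closed in $\X$.
In Section \ref{sec:illustration}, $K_1$ consists of the three rays and $K_2$ is the origin.

Call $b$ \emph{piecewise affine} if it is a continuous selection from finitely many affine functions.
This covers every formula built from affine functions by sums, maxima and minima.
Such a policy satisfies $b(x+v)=b(x)+D_vb(x)$ for small $v$, and only finitely many functions $v\mapsto D_vb(x)$ occur as $x$ varies.
The definition of $K_j$ is local and invariant under dilations.
So near $x\in K_j$ the set $K_j-x$ coincides with a cone $C_j(x)$, determined by $v\mapsto D_vb(x)$.
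Differentiating a $C^1$ extension at $x$ shows that, for $x\in K_{j-1}$,
\begin{equation}\label{eq:nonlinear}
x\in K_j\iff\text{no linear function agrees with $v\mapsto D_vb(x)$ on $C_{j-1}(x)$.}
\end{equation}
Thus for $x\in K_j$ there are finitely many $v_l\in C_{j-1}(x)$ and $c_l\in\R$ with $\sum_lc_lv_l=0$ and $\sum_lc_lD_{v_l}b(x)\ne0$.
Starting from $QRKD_0(\tau\mid x)=Q_{Y|X}(\tau\mid x)$, define the iterated Wald ratio
\begin{equation}\label{eq:iterated}
QRKD_j(\tau\mid x)=\frac{\sum_lc_lD_{v_l}QRKD_{j-1}(\tau\mid x)}{\sum_lc_lD_{v_l}b(x)},\qquad x\in K_j.
\end{equation}
For $d=j=1$ this is (\ref{eq:qrkd}).

\begin{theorem}\label{th:geometry}
Suppose that Assumption \ref{a:policy} holds and $b$ is continuous.
\\(i) $K_j\subset\{x:k(x)>j\}$ for every $j$.
\\(ii) If $b$ is piecewise affine, or if $d=1$ and $b$ is locally Lipschitz, then $K_j=\{x:k(x)>j\}$ for every $j$.
\\(iii) If $b$ is piecewise affine and $Q_\tau$ is regular, then $QRKD_j(\tau\mid x)=\partial_t^jQ_\tau(b(x),x)$ on $K_j$.
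Under Assumption \ref{a:smooth}, the same iteration started from $\E[\varphi(Y)\mid X=x]$ gives $\partial_t^jF_\varphi(b(x),x)$.
\end{theorem}

\begin{proof}
(i) Let $x_0\in K_j$, and let $P$ be a policy polynomial at $(b(x_0),x_0)$.
We claim that $\partial_t^rP(b(x),x)=0$ for all $x\in K_r$ near $x_0$.
This holds for $r=0$.
Suppose it holds for $r$, and that $\partial_t^{r+1}P(b(x),x)\neq0$ at such a point $x\in K_r$.
By the implicit function theorem, the zeros of $\partial_t^rP$ near $(b(x),x)$ form the graph of a $C^1$ function.
Since $b$ is continuous, this function agrees with $b$ on $K_r$ near $x$, so $x\notin K_{r+1}$.
The claim follows.
Hence $P(\cdot,x_0)$ has a root of order at least $j+1$.

(ii) Let $x_0\notin K_j$.
We construct a policy polynomial of degree $j$.
Take a small ball $U$ around $x_0$ that misses $K_j$.
Lemma \ref{lem:extension} in Appendix \ref{app:extension} provides Lipschitz functions $u_1,\dots,u_j$ on $U$ such that $u_r=b$ on $K_{r-1}$ and $u_r$ is $C^1$ outside $K_r$.
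In particular, $u_1=b$ and $u_j$ is $C^1$.
Define the Gontcharoff polynomial
\[
P(t,x)=j!\int_{u_1(x)}^{t}\int_{u_2(x)}^{t_1}\cdots\int_{u_j(x)}^{t_{j-1}}dt_j\cdots dt_2\,dt_1 .
\]
It is monic of degree $j$ in $t$, and $P(b(x),x)=0$.
Each coefficient has the form $p(u(x))$ for a polynomial $p$ in $u=(u_1,\dots,u_j)$.

For $r<j$, differentiating the iterated integral in $u_r$ produces an inner integral from $u_{r+1}$ to $u_r$.
So $\partial_rp(u)=0$ whenever $u_r=u_{r+1}$.
On $K_r$ both $u_r$ and $u_{r+1}$ equal $b$.
Thus $\partial_rp(u(x))$ vanishes wherever $u_r$ can fail to be $C^1$.
Since $u$ is Lipschitz,
\[
p(u(x'))-p(u(x))=\sum_{r:\,x\notin K_r}\partial_rp(u(x))\{u_r(x')-u_r(x)\}+O(|x'-x|^2).
\]
Therefore $p\circ u$ is differentiable, with gradient $\sum_{r:\,x\notin K_r}\partial_rp(u(x))\nabla u_r(x)$.
The $r$-th term is continuous outside $K_r$, and it tends to zero at $K_r$ because $\nabla u_r$ is bounded.
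So the coefficients of $P$ are $C^1$, and $k(x_0)\le j$.

(iii) For regular $F$, put $W_r(x)=\partial_t^rF(b(x),x)$.
The chain rule gives
\begin{equation}\label{eq:chain}
D_vW_{r-1}(x)=W_r(x)D_vb(x)+\nabla_x\partial_t^{r-1}F(b(x),x)\cdot v .
\end{equation}
The last term cancels in (\ref{eq:iterated}) because $\sum_lc_lv_l=0$.
Induction on $j$ completes the proof.
\end{proof}

For piecewise affine policies, Theorems \ref{th:general} and \ref{th:geometry} show that the iterated Wald ratios recover every derivative of $Q_\tau$ in the treatment that can be identified at the assigned treatment level.

\subsection{The Distribution of Individual Effects}\label{sec:rc}

Some restriction on responses is needed to pass from outcome distributions to individual effects.
Otherwise the rank invariant structure $Q_U(t,x)$, with $U$ uniform, matches even the data from a randomized experiment (see Hausman and Newey, 2016).
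We use the correlated random coefficient model.

\begin{assumption}\label{a:linear}
$g(t,x,\epsilon)=A(x,\epsilon)+G(x,\epsilon)\,t$.
\end{assumption}

The individual effect is $G$.
It may depend on $A$, and both may depend on $X$.
Call the structure \emph{nondegenerate} if $\varepsilon=(A,G)$ and the density $f(a,\gamma\mid x)$ is positive and jointly continuous.
Gaussian coefficients with a $C^1$ mean and a $C^1$ nonsingular covariance are an example.

\begin{theorem}\label{th:rc}
Suppose that Assumptions \ref{a:policy}--\ref{a:linear} hold.
Let $x_0\in\X$ and $k=k(x_0)$.
\\(i) The moments $\E[A^iG^l\mid X=x_0]$ with $i+l<k$ are identified.
If $k=\infty$ and $\E[e^{c(|A|+|G|)}\mid X=x_0]<\infty$ for some $c>0$, then the law of $(A,G)$ given $X=x_0$ is identified.
\\(ii) If the structure is nondegenerate and $j\ge k$, then $\E[G^j\mid X=x_0]$ is not identified.
\\(iii) Let $b$ be continuous at $x_0$ and $k<\infty$.
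Let $\mathcal M$ be the set of laws of $(Y,G)$ that have the same marginal law of $Y$ and the same conditional moments $\E[G^j\mid Y]$, $j<k$, as the true law given $X=x_0$.
The identified set for that law is contained in $\mathcal M$.
If the structure is nondegenerate, it is weakly dense in $\mathcal M$.
\end{theorem}

\begin{proof}
(i) Let $j<k$ and $\varphi(y)=y^j$.
For two equivalent structures, the difference between their functions $F_\varphi(\cdot,x_0)$ is a polynomial of degree at most $j$.
By Theorem \ref{th:general} it has at least $k$ zeros, counted with multiplicity, so it vanishes.
The coefficients of $F_\varphi(\cdot,x_0)$ are $\binom jl\E[A^{j-l}G^l\mid X=x_0]$.
For the second statement, a law with an exponential moment is determined by its moments.

(ii) For $H\in C_c^\infty(\R^2)$ let $\mathcal R_tH(y)=\int H(y-\gamma t,\gamma)\,d\gamma$.
Applied to a density of $(A,G)$, this operator gives the density of $A+Gt$.
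The derivative of the integrand in $\gamma$ integrates to zero, so $\mathcal R_t\partial_\gamma H=t\,\mathcal R_t\partial_aH$.
For any polynomial $P(t,x)=\sum_{i\le k}p_i(x)t^i$, it follows that
\begin{equation}\label{eq:ghost}
\Delta_x=\sum_{i=0}^kp_i(x)\,\partial_\gamma^i\partial_a^{k-i}H
\qquad\text{satisfies}\qquad
\mathcal R_t\Delta_x=P(t,x)\,\mathcal R_t\partial_a^kH .
\end{equation}
Take $P$ from Lemma \ref{lem:prep} (ii), and any $H$ with $f(\cdot\mid x_0)+\Delta_{x_0}>0$.
By continuity and compactness of the support, $f(\cdot\mid x)+\Delta_x>0$ for $x$ near $x_0$.
Let $0\le\chi\le1$ be a smooth cutoff with $\chi(x_0)=1$ and sufficiently small support.
Then $f(\cdot\mid x)+\chi(x)\Delta_x$ is a conditional density that satisfies Assumption \ref{a:smooth}.
By (\ref{eq:ghost}) it generates the same law of $(Y,X)$.
It changes $\E[G^j\mid X=x_0]$ by
\[
(-1)^k\frac{j!}{(j-k)!}\iint\gamma^{j-k}H(a,\gamma)\,da\,d\gamma,
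\]
which is nonzero for a suitable small $H$.

(iii) Here $\Gamma(x_0)=\{b(x_0)\}$.
For $j<k$, Theorem \ref{th:general} identifies
\[
\partial_t^jF_\varphi(b(x_0),x_0)=\E[G^j\varphi^{(j)}(Y)\mid X=x_0].
\]
Since $\varphi^{(j)}$ can be any element of $C_c^\infty(\R)$, the identified set lies in $\mathcal M$.

For the converse, measure $t$ from $b(x_0)$, so that $Y=A$ at $x_0$ and $P(t,x_0)=t^k$.
By the proof of (ii), the identified set contains every positive density of the form $f(\cdot\mid x_0)+\partial_\gamma^kH$.
Lemma \ref{lem:dense} in Appendix \ref{app:dense} shows that these densities are weakly dense in $\mathcal M$.
\end{proof}

The argument for (i) also applies when $g$ is a polynomial of degree $p$ in $t$, as in the random coefficient example of Chiang and Sasaki (2019).
The $r$-th moment of the potential outcome is then identified at every treatment level if $k>rp$.

The step from degree two to degree three matters for the share of individuals with a negative effect.

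\begin{corollary}\label{cor:share}
Suppose that Assumptions \ref{a:policy}--\ref{a:linear} hold, the structure is nondegenerate, and $b$ is continuous at $x_0$.
Conditionally on $X=x_0$, let $\mu=\E[G\mid Y]$ and $\sigma^2=\Var(G\mid Y)$.
The closure of the identified set for $\Pr(G<0\mid X=x_0)$ is $[0,1]$ if $k(x_0)=2$.
If $k(x_0)=3$, it is
\[
\left[\ \E\frac{\min(\mu,0)^2}{\mu^2+\sigma^2},\ \ 1-\E\frac{\max(\mu,0)^2}{\mu^2+\sigma^2}\ \right].
\]
\end{corollary}

\begin{proof}
For $k=3$, the bounds follow from Cantelli's inequality given $Y$.
To approach the upper bound, put $w=(1-\eta)\{1-\max(\mu,0)^2/(\mu^2+\sigma^2)\}$ for small $\eta>0$.
Given $Y$, place mass $w$ at $\mu-\sigma\sqrt{(1-w)/w}$, which is negative, and the rest at $\mu+\sigma\sqrt{w/(1-w)}$.
This law belongs to $\mathcal M$.
Since $\{G<0\}$ is open, its approximations from Lemma \ref{lem:dense} give this event a probability whose lower limit is at least $\E w$.
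The lower bound is symmetric, and convexity of the approximating class fills the interval.
For $k=2$, use the same laws with $\sigma\to\infty$.
\end{proof}

At the other extreme, a deterministic and continuous policy can identify the full distribution.

\begin{corollary}\label{cor:all}
Suppose that Assumptions \ref{a:policy}--\ref{a:linear} hold, and that $(A,G)$ has an exponential moment given each $X=x$.
If $b$ is continuous and is $C^1$ on no nonempty open set, then the joint law of $(A,G,X)$ is identified.
\end{corollary}

\begin{proof}
Here $K_1=K_0$, so $K_j=\X$ for all $j$.
Apply Theorems \ref{th:geometry} (i) and \ref{th:rc} (i).
\end{proof}

An example is an increasing concave schedule with a dense set of kinks.
This corollary concerns identification only, and small kinks will carry little information in a finite sample.

\section{Estimation and Inference}\label{sec:est}

\subsection{The Estimator and Its Limit Distribution}

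Call $z$ a \emph{simple corner of order $r$} if $z\in K_r$ and, near $z$, $b$ is a continuous selection from $r+1$ affine functions that agree at $z$ and have affinely independent gradients.
Let $x_0$ be a simple corner of order $j\ge1$.
We estimate
\[
\theta(\varphi)=\partial_t^jF_\varphi(b(x_0),x_0),
\]
where $\varphi$ need no longer be smooth.
The choice $\varphi=1\{\cdot\le y\}$ gives a derivative of the potential outcome distribution.
Under Assumption \ref{a:linear}, $\varphi(Y)=Y^j/j!$ gives $\E[G^j\mid X=x_0]$.
If also $Y$ has no atom at $y$ given $X=x_0$, then $\varphi(Y)=(Y-y)_+^j/j!$ gives $\E[G^j1\{Y>y\}\mid X=x_0]$.

Fix $s>1$, and let $N$ be the largest integer strictly below $s$.
The $C^s$ norm bounds the derivatives up to order $N$ and the $(s-N)$-H\"older constants of those of order $N$.

\begin{assumption}\label{a:est}
(i) $(Y_i,X_i)_{i=1}^n$ are i.i.d., and $x_0$ is a simple corner of order $j\ge1$.
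(ii) On fixed balls around $x_0$ and $(b(x_0),x_0)$, the functions $f_X$ and $\partial_t^rF_\varphi$, $0\le r\le j$, have $C^s$ norms at most $C$.
(iii) $f_X(x_0)\ge1/C$, and $\E[\varphi(Y)^4\mid X=x]\le C$ on the ball around $x_0$.
\end{assumption}

We first list the directions used by the iterated ratio.
At a simple corner $z$ of order $r\ge1$, let $T(z)$ be the $(d-r)$-dimensional space of directions along which all $r+1$ pieces remain tied.
Near $z$, the difference between $b$ and any piece is invariant under translations in $T(z)$, and so are the kink sets.
By (\ref{eq:pieces}) and Theorem \ref{th:geometry} (i), exactly $r$ pieces equal $b$ at each nearby point of $K_{r-1}$ outside $z+T(z)$.
Such a point is a simple corner of order $r-1$.
Hence $C_{r-1}(z)\cap T(z)^\perp$ consists of finitely many rays.
By (\ref{eq:nonlinear}), their unit vectors $v$ admit weights $c(v)$ with
\[
\sum_vc(v)\,v=0,\qquad\sum_vc(v)D_vb(z)=1 .
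\]

Choose such a vector $v_j$ at $x_0$, move a short distance along it, choose $v_{j-1}$ there, and continue.
The available vectors do not depend on the short distances, and we fix their weights once.
This gives finitely many \emph{paths} $\omega=(v_j,\dots,v_1)$, each an orthonormal basis of $T(x_0)^\perp$.
Let $c_\omega$ be the product of the weights along $\omega$.
Let the columns of $B$ be an orthonormal basis of $T(x_0)$.

Let $L_1$ be bounded and supported on $[1,2]$, with $\int u^iL_1(u)\,du=1\{i=1\}$ for $0\le i\le N$.
Let $L_0$ be a bounded, compactly supported kernel on $\R^{d-j}$ with integral one and zero moments of orders $1,\dots,N$.
It is omitted if $d=j$.
For $\delta=\delta_n\to0$, use the bandwidths
\begin{equation}\label{eq:bandwidths}
h_r=\delta^{\kappa^{j+1-r}/s},\qquad r=1,\dots,j+1,\qquad\kappa=\frac{s}{s-1}.
\end{equation}
Thus $h_r=h_{r+1}^\kappa$, and earlier Wald ratios use smaller windows.
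Define
\begin{align*}
\Kn(x_0+u)&=\frac{1}{h_{j+1}^{d-j}}L_0\Big(\frac{B'u}{h_{j+1}}\Big)\sum_\omega c_\omega\prod_{r=1}^j\frac1{h_r^2}L_1\Big(\frac{v_r\cdot u}{h_r}\Big),\\
\hat\theta(\varphi)&=\frac1{n\hat f_X(x_0)}\sum_{i=1}^n\varphi(Y_i)\Kn(X_i).
\end{align*}
Here $\hat f_X(x_0)$ is a standard kernel density estimator, whose error is $O_p(n^{-s/(2s+d)})$ uniformly under Assumption \ref{a:est}.
Recall $q$ from (\ref{eq:q}).

\begin{theorem}\label{th:est}
Suppose that Assumptions \ref{a:policy}, \ref{a:smooth} and \ref{a:est} hold.
\\(i) If $\delta=n^{-1/q}$, then $\hat\theta(\varphi)-\theta(\varphi)=O_p(n^{-1/q})$, uniformly over the structures that satisfy these assumptions with given $b$ and $C$.
\\(ii) Let $\{\varphi_y\}$, with $y$ in a compact interval $\mathcal Y$, be the family $1\{\cdot\le y\}$, the family $(\cdot-y)_+^j/j!$, or a single function.
Suppose that Assumption \ref{a:est} holds uniformly in $y$, and that $\E[\varphi_y(Y)\varphi_{y'}(Y)\mid X=x]$ is continuous in $(y,y',x)$ for $x$ near $x_0$.
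If $n\delta^q\to0$ and $n\delta^{q-2}\to\infty$, then
\[
\frac{\sqrt n}{\|\Kn\|_2}\big\{\hat\theta(\varphi_y)-\theta(\varphi_y)\big\}\Rightarrow\mathbb G(y)\quad\text{in }\ell^\infty(\mathcal Y),
\]
where $\mathbb G$ is a centered Gaussian process with covariance $\E[\varphi_y(Y)\varphi_{y'}(Y)\mid X=x_0]/f_X(x_0)$, and $\|\Kn\|_2^2=\int\Kn^2\asymp\delta^{2-q}$.
\end{theorem}

The proof is in Appendix \ref{app:est}.
The next theorem, proved in Appendix \ref{app:lower}, shows that no use of the conditional distribution of $Y$ improves the rate.

\begin{theorem}\label{th:lower}
Fix a policy with a simple corner of order $j\ge1$ at $x_0$.
Let $\mathcal P$ be the set of structures that satisfy Assumptions \ref{a:policy}--\ref{a:est} with $\varphi(y)=y^j/j!$ and a sufficiently large $C$.
There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal P}\ \Pr\Big(\big|\tilde\theta-\E[G^j\mid X=x_0]\big|\ge cn^{-1/q}\Big)\ge\frac14,
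\]
where the infimum is over all estimators.
\end{theorem}

For the second moment with two running variables, the optimal rate is $n^{-1/11}$ when $s=2$ and $n^{-4/23}$ when $s=3$.
The corresponding rates for the mean at a scalar kink are $n^{-1/5}$ and $n^{-2/7}$.
Iterated designs therefore call for large samples.

\subsection{Testing for Heterogeneous Individual Effects}

The hypothesis of a constant QRKD curve concerns only $\E[G\mid Y]$.
At a simple corner of order two, we can test the hypothesis $\Var(G\mid X=x_0)=0$ itself.

To estimate the mean effect, fix one vector $v_2$, keep only the paths that start with it, and drop the weight $c(v_2)$.
In $\Kn$, replace $h_2^{-2}L_1$ by $h_2^{-1}L_*$, where $L_*$ is bounded, is supported on $[1,2]$, and has $\int u^iL_*=1\{i=0\}$ for $0\le i\le N$.
Let $\hat\mu$ be the resulting estimator for $\varphi(y)=y$, and put $\hat V=\hat\theta(y^2/2)-\hat\mu^2$.

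\begin{corollary}\label{cor:test}
Suppose that Assumptions \ref{a:policy}--\ref{a:est} hold with $j=2$, for both $\varphi(y)=y$ and $\varphi(y)=y^2/2$.
If $n\delta^q\to0$ and $n\delta^{q-2}\to\infty$, then
\[
\frac{\sqrt n}{\|\Kn\|_2}\big\{\hat V-\Var(G\mid X=x_0)\big\}\Rightarrow \mathcal N\Big(0,\frac{\E[Y^4\mid X=x_0]}{4f_X(x_0)}\Big).
\]
\end{corollary}

The limiting variance can be estimated by ordinary kernel smoothing.
When it is positive, the one-sided test has the correct pointwise asymptotic size.
It is consistent against every alternative satisfying these assumptions in which $G$ is not constant given $X=x_0$, including those with a flat QRKD curve.

\section{An Illustration: Unemployment Insurance Formulas}

We compute the degree for two features of the Louisiana benefit rule studied by Landais (2015) and Chiang and Sasaki (2019).
The calculations concern the rule, and we do not reanalyze their data.

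The first feature is the use of the highest quarter.
Normalizing the replacement rate to one, the benefit is $b(x)=\min\{\max(x_1,\dots,x_4),\bar b\}$.

\begin{corollary}\label{cor:ui}
Suppose that Assumption \ref{a:policy} holds for this policy, and that exactly $r$ quarters tie for the highest earnings at $x$.
Then $k(x)=r$ if these earnings are below the cap, $k(x)=r+1$ if they are at the cap, and $k(x)=1$ if they are above it.
\end{corollary}

\begin{proof}
The upper bounds follow from (\ref{eq:pieces}).
By Theorem \ref{th:geometry}, it remains to show that $x\in K_j$, where $j=r-1$ below the cap and $j=r$ at the cap.
This is clear for $r=1$.
For $r\ge2$, let $v_i$ lower the $i$-th tied quarter, and let $v_0=\sum_{i=1}^rv_i$ lower all of them.
Use induction on $r$, treating points below the cap first.
Together with closedness of $K_{j-1}$, this shows that $x\in K_{j-1}$ and that all these directions lie in $C_{j-1}(x)$.
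Since $D_{v_i}b(x)=0$ for $i\ge1$ and $D_{v_0}b(x)=-1$, (\ref{eq:nonlinear}) gives $x\in K_j$.
\end{proof}

Under Assumptions \ref{a:smooth} and \ref{a:linear}, the variance of individual effects is therefore identified where two quarters tie at the cap, and wherever three tie below it.
Four moments are identified where all quarters are at the cap.
These points are simple corners, so Section \ref{sec:est} applies.
The assumptions have content beyond those of the scalar design.
They exclude a mass of workers with exactly equal quarters, and they exclude a direct effect of the highest quarter that is kinked in the earnings vector.

The second feature is the increase in the cap in September 1982.
Let $X$ consist of highest-quarter earnings and the claim date, and let the cap rise from $t_1$ to $t_2$.
Let $x_0$ be the point with earnings at the new cap on the date of the reform.
Then $\Gamma(x_0)=\{t_1,t_2\}$.
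The old schedule is flat there and the new one has a kink, so the multiplicities are one and two, and $k(x_0)=3$.
With $V(t)=\Var(A+Gt\mid X=x_0)$,
\[
\Var(G\mid X=x_0)=\frac{V(t_1)-V(t_2)-V'(t_2)(t_1-t_2)}{(t_1-t_2)^2}.
\]
The two levels are the limits of $\Var(Y\mid X)$ just before and just after the reform.
The derivative is the limit of an ordinary kink ratio for $\Var(Y\mid X)$ after it.

\section{Summary}

Under smooth responses and smooth sorting, the local degree of a policy determines how much of the heterogeneity in its effects can be learned.
In the nondegenerate correlated random coefficient model, a point of degree $k$ identifies exactly $k-1$ moments of the individual effect.
Ordinary kink and discontinuity designs have degree two.
For piecewise affine policies, higher degrees occur exactly at kinks of kinks, and iterated Wald ratios recover the identified derivatives.
At simple corners, their sample versions attain the minimax rate.
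Our results concern sharp designs, and those on individual effects rely on linearity in the treatment.
We have not derived optimal rates at corners that are not simple or at points where the policy jumps.

\appendix
\section{Mathematical Appendix}

\subsection{Proof of Lemma \ref{lem:prep}}\label{app:prep}

We use the division theorem in the following form (Mather, 1968; H\"ormander, 1990, Section 7.5).
For each $j\ge1$ there are a neighborhood $\Omega$ of $0\in\R^j$ and continuous linear maps $u\mapsto S_u\in C^\infty(\R\times\Omega)$ and $u\mapsto R_u\in C^\infty(\Omega;\R^j)$, defined on the smooth functions supported in $[-1,1]$, such that
\begin{equation}\label{eq:division}
u(t)=S_u(t,\lambda)\Big(t^j+\sum_{i<j}\lambda_it^i\Big)+\sum_{i<j}R_{u,i}(\lambda)\,t^i .
\end{equation}

(i) Take $z=(0,x_0)$, and suppose that $j$ is the least integer with $\partial_t^jF(z)\ne0$.
Then $j\ge1$, and we must show that $m(z)\le j$.
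Let $u_x=\zeta F(\cdot,x)$, where $\zeta$ is a smooth cutoff with small support that equals one near zero.
Regularity of $F$ makes $x\mapsto u_x$ a $C^1$ map into the space of smooth functions.
Hence $R(x,\lambda)=R_{u_x}(\lambda)$ is $C^1$, and $S(t,x,\lambda)=S_{u_x}(t,\lambda)$ is continuous.

At $(x,\lambda)=(x_0,0)$, comparing Taylor coefficients in (\ref{eq:division}) gives $R=0$ and $S(0,x_0,0)\ne0$.
Differentiating (\ref{eq:division}) in $\lambda_l$ there gives
\[
\sum_{i<j}\partial_{\lambda_l}R_i\,t^i=-S(t,x_0,0)\,t^l+O(t^j).
\]
So $\partial_\lambda R$ is triangular with a nonzero diagonal.
The implicit function theorem provides a $C^1$ function $\lambda(x)$ with $\lambda(x_0)=0$ and $R(x,\lambda(x))=0$.
Near $z$, $F$ is then the product of $t^j+\sum_{i<j}\lambda_i(x)t^i$ and a nonvanishing factor.
This polynomial vanishes on $\Gamma$ near $z$, so $m(z)\le j$.

(ii) The set $\Gamma(x_0)$ is finite.
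Multiply together one policy polynomial of least degree for each of its points.
By (i), the product has the stated form at $x_0$.
Since $\Gamma$ is closed and $b$ is locally bounded, $\Gamma(x)$ lies in any given neighborhood of $\Gamma(x_0)$ when $x$ is near $x_0$.
The product therefore vanishes on $\Gamma(x)$.
Finally, $b(x)\in\Gamma(x)$ for almost every $x$. \qed

\subsection{Extensions from the Kink Sets}\label{app:extension}

\begin{lemma}\label{lem:extension}
Let $b$ be as in Theorem \ref{th:geometry} (ii), let $U$ be an open ball with closure in $\X$, and let $r\ge1$.
There is a Lipschitz function $u_r$ on $U$ that equals $b$ on $K_{r-1}$ and is $C^1$ on $U\setminus K_r$.
\end{lemma}

\begin{proof}
We first show that each $x\in U\setminus K_r$ has a ball around it on which some $C^1$ function $e$ agrees with $b$ on $K_{r-1}$, with $|\nabla e|$ bounded independently of $x$.
If $x\notin K_{r-1}$, take a ball that misses $K_{r-1}$.
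Otherwise, for piecewise affine $b$, (\ref{eq:nonlinear}) gives an affine $e$.
Its gradient can be chosen from a finite list, because only finitely many functions $v\mapsto D_vb(x)$ occur.
For $d=1$, use a constant if $x$ is isolated in $K_{r-1}$.
If it is not isolated, any $C^1$ extension has $|e'(x)|\le\mathrm{Lip}(b)$, so $|e'|\le\mathrm{Lip}(b)+1$ nearby.

Take a locally finite smooth partition of unity $(w_\nu)$ on $U\setminus K_r$, with each $w_\nu$ compactly supported in one of these balls.
Let $e_\nu$ be the corresponding extension.
Choose $\eta_\nu>0$ with
\[
\eta_\nu\le\dist(\operatorname{supp}w_\nu,K_r),\qquad\sum_\nu\eta_\nu\|\nabla w_\nu\|_\infty\le1 .
\]
The function $\operatorname{sign}(b-e_\nu)(|b-e_\nu|-\eta_\nu)_+$ is Lipschitz uniformly in $\nu$, and it vanishes in a neighborhood of $K_{r-1}$.
Mollify it at a sufficiently small radius and add $e_\nu$.
Near $\operatorname{supp}w_\nu$, the resulting function $\tilde e_\nu$ is $C^1$, has a uniformly bounded gradient, equals $b$ on $K_{r-1}$, and satisfies $|\tilde e_\nu-b|\le2\eta_\nu$.

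Set $u_r=\sum_\nu w_\nu\tilde e_\nu$ outside $K_r$, and $u_r=b$ on $K_r$.
Outside $K_r$, the gradient
\[
\nabla u_r=\sum_\nu w_\nu\nabla\tilde e_\nu+\sum_\nu(\tilde e_\nu-b)\nabla w_\nu
\]
is bounded.
This gives the Lipschitz bound on segments that miss $K_r$.
On segments that meet $K_r$, the bound follows from $|u_r-b|\le2\dist(\cdot,K_r)$ and the Lipschitz property of $b$.
\end{proof}

\subsection{Approximation with Fixed Conditional Moments}\label{app:dense}

\begin{lemma}\label{lem:dense}
Let $f_0(y,\gamma)$ be a positive continuous density with finite moments.
Let $\pi$ be a law with the same $y$-marginal and the same conditional moments of $\gamma$ of orders below $k$.
Then $\pi$ is a weak limit of positive densities $f_0+\partial_\gamma^kH$ with $H\in C_c^\infty(\R^2)$.
\end{lemma}

\begin{proof}
Write $\pi-f_0=dy\,\xi_y(d\gamma)$.
For almost every $y$, the signed measure $\xi_y$ has zero moments of orders $0,\dots,k-1$.
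Fix $\eta\in(0,1)$.
By Egorov's theorem, there is a bounded set $J$ of $y$-probability above $1-\eta$ on which
\[
\int_{|\gamma|>R}(1+|\gamma|^{k-1})\,d|\xi_y|\to0\quad\text{uniformly as }R\to\infty .
\]
Choose $\psi_l\in C_c^\infty(-1,1)$ with $\int\gamma^i\psi_l=1\{i=l\}$ for $0\le i,l<k$.
Define $\xi'=dy\,\xi'_y$ by
\[
\xi_y'(d\gamma)=1_J(y)\Big[1\{|\gamma|\le R\}\,\xi_y(d\gamma)-\sum_{l<k}\psi_l(\gamma)\,d\gamma\int_{|u|\le R}u^l\,\xi_y(du)\Big].
\]
This measure has bounded support, and its moments in $\gamma$ of orders below $k$ vanish.
The integrals in the correction tend to zero uniformly on $J$, and $f_0$ is bounded below on $J\times[-1,1]$.
So for large $R$ we have $\xi'\ge-(1+\eta)f_0$, and $\xi'$ is within $3\eta$ of $\pi-f_0$ in total variation norm.
Thus $(1-\eta)\xi'\ge-(1-\eta^2)f_0$, and $f_0+(1-\eta)\xi'$ is within $5\eta$ of $\pi$.

Convolve $(1-\eta)\xi'$ with a smooth probability density of small support, and call the result $\xi''\in C_c^\infty(\R^2)$.
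Continuity and positivity of $f_0$ give $f_0+\xi''>0$ when the support is small enough.
Convolution preserves the vanishing moments.
So the $k$-fold antiderivative $H$ of $\xi''$ in $\gamma$, taken from $-\infty$, has compact support.
Let the support of the mollifier shrink, and then let $\eta\to0$.
\end{proof}

\subsection{Proofs of Theorem \ref{th:est} and Corollary \ref{cor:test}}\label{app:est}

Write $\lesssim$ for inequality up to a constant independent of $\delta$ and $n$.
Put $\Lambda_r=h_{r+1}\cdots h_j$, with $\Lambda_j=1$.
Since $(\kappa-1)(s-1)=1$, (\ref{eq:bandwidths}) gives $\Lambda_r=\delta^{\kappa^{j-r}-1}$.
Hence, for $1\le r\le j$,
\begin{equation}\label{eq:balance}
h_r^{s-1}=\delta\Lambda_r,\qquad h_{j+1}^s=\delta,\qquad\Lambda_0^3h_{j+1}^{d-j}=\delta^{q-2}.
\end{equation}

\emph{Bias.}
Let $W_r(x)=f_X(x)\,\partial_t^rF_\varphi(b(x),x)$, so that $\E[\varphi(Y)\Kn(X)]=\int\Kn W_0$.
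For each path, use the orthonormal coordinates $x=x_0+Bw+\sum_iu_iv_i$.
Integrate over $u_1$ and sum over $v_1$, then do the same for $u_2$ and $v_2$, and so on.

At step $r$, the point $z=x_0+Bw+\sum_{i>r}u_iv_i$ has $u_i\in[h_i,2h_i]$ and $|w|\lesssim h_{j+1}$.
For small $\delta$ it is a simple corner of order $r$.
By invariance under dilations and under translations along ties, $b(z+v)=b(z)+D_vb(z)$ for $|v|$ up to a fixed multiple of $h_{r+1}$.
Since $h_r/h_{r+1}\to0$, the function $u\mapsto W_{r-1}(z+uv_r)$ has a bounded $C^s$ norm on $[0,2h_r]$.
Taylor's formula and (\ref{eq:chain}) give
\[
\sum_{v_r}c(v_r)\int\frac1{h_r^2}L_1\Big(\frac u{h_r}\Big)W_{r-1}(z+uv_r)\,du=W_r(z)+O(h_r^{s-1}).
\]
The remaining kernels have total $L^1$ norm $O(1/\Lambda_r)$, so this error contributes $O(\delta)$ by (\ref{eq:balance}).
The final integral over $w$ equals $W_j(x_0)+O(h_{j+1}^s)$.
Therefore
\begin{equation}\label{eq:bias}
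\E[\varphi(Y)\Kn(X)]=f_X(x_0)\theta(\varphi)+O(\delta).
\end{equation}

\emph{Variance.}
Suppose two paths first differ at index $r$.
On their supports, the component of $x-x_0$ orthogonal to $B,v_j,\dots,v_{r+1}$ is $h_r\{uv_r+o(1)\}$ with $u\in[1,2]$, for two different unit vectors $v_r$.
So the supports are disjoint for small $\delta$.
It follows that
\[
\|\Kn\|_2^2\asymp\Lambda_0^{-3}h_{j+1}^{-(d-j)}=\delta^{2-q},\qquad
\frac{\|\Kn\|_\infty^2}{\|\Kn\|_2^2}\lesssim\frac1{\Lambda_0h_{j+1}^{d-j}}\le\delta^{2-q}.
\]
The sample average of $\varphi(Y)\Kn(X)$ thus has variance $O(\delta^{2-q}/n)$.
Since $\kappa^j-1\ge j/(s-1)$, we have $q>2+d/s$, so the error of $\hat f_X(x_0)$ is $o_p(n^{-1/q})$.
Together with (\ref{eq:bias}), this proves (i).

\emph{Weak convergence.}
We apply Theorem 19.28 of van der Vaart (1998) to the functions $\varphi_y(Y)\Kn(X)/\|\Kn\|_2$.
That theorem gives a Gaussian limit for classes changing with $n$ under four conditions: a Lindeberg envelope, a uniform entropy bound, $L^2$ equicontinuity in the index, and convergence of covariances.

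The family $\{\varphi_y\}$ is monotone in $y$.
So it is a VC subgraph class, and the absolute values of its two extreme members sum to an envelope.
Multiplication by a fixed function preserves the uniform entropy bound.
The scaled envelope has a bounded second moment and a fourth moment of order $O(\delta^{2-q})=o(n)$, which gives the Lindeberg condition.
The probability densities $\Kn^2/\|\Kn\|_2^2$ concentrate at $x_0$, and the means of the scaled functions tend to zero by (\ref{eq:bias}).
The continuity assumption then gives equicontinuity and the limiting covariance $f_X(x_0)\E[\varphi_y\varphi_{y'}\mid X=x_0]$.

The scaled bias is $O((n\delta^q)^{1/2})=o(1)$.
The error of $\hat f_X(x_0)$ is negligible because $\sqrt n/\|\Kn\|_2=o(n^{1/q})$.
Dividing by $\hat f_X(x_0)$ proves (ii).

\emph{Corollary \ref{cor:test}.}
The same calculations for the kernel of $\hat\mu$ give bias $O(\delta)$ and standard deviation $O(h_2\|\Kn\|_2/\sqrt n)$.
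Both are $o(\|\Kn\|_2/\sqrt n)$.
The result follows from (ii) with $\varphi(y)=y^2/2$. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

No policy polynomial of degree $j$ exists at a corner of order $j$.
The next lemma constructs a polynomial that nearly vanishes on the graph of the policy, by correcting $t^j$ at each of the scales (\ref{eq:bandwidths}) in turn.
Normalize $x_0=0$ and $b(0)=0$.

\begin{lemma}\label{lem:multiscale}
For small $\delta$ there is $P(t,x)=\sum_{i\le j}p_i(x)t^i$, with smooth coefficients supported in $\{|x|\le h_{j+1}\}$, such that
\[
p_j(0)=1,\qquad\|p_i\|_{C^s}\lesssim\delta^{-1},\qquad\int P(b(x),x)^2dx\lesssim\delta^{q-2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: partitions.}
Let $\ell_0,\dots,\ell_j$ be the linear pieces, and extend $b$ from a neighborhood of zero to $\R^d$ by homogeneity.
Let $0=\rho_0(x)\le\dots\le\rho_j(x)$ be the ordered values of $|\ell_i(x)-b(x)|$.
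These functions, ordered or not, have a common Lipschitz constant $L\ge1$.

Fix $1\le r\le j$ and put $\sigma=\max(\rho_r,h_r)$.
Since $\sigma$ is positive and Lipschitz, there is a smooth partition of unity $(w_\nu)$ with bounded overlap and $|\partial^\alpha w_\nu|\lesssim\sigma^{-|\alpha|}$, where $w_\nu$ is supported in a ball with center $z_\nu$ and radius $\sigma(z_\nu)/(2L)$ (H\"ormander, 1990, Theorem 1.4.10).
Let $I_\nu$ index the $r$ smallest values of $|\ell_i-b|$ at $z_\nu$, and put
\[
\Pi_\nu(t,x)=\prod_{i\in I_\nu}(t-\ell_i(x)).
\]
On the ball we have $|\ell_i-b|\lesssim\sigma$ for $i\in I_\nu$.
If $x$ is in the ball and $\rho_r(x)>2h_r$, then $\rho_r(z_\nu)\ge h_r$.
In that case no piece outside $I_\nu$ can equal $b$ at $x$, and hence
\begin{equation}\label{eq:annihilate}
w_\nu(x)\,\Pi_\nu(b(x),x)=0\quad\text{whenever }\rho_r(x)>2h_r .
\end{equation}
Let $\chi_r$ be smooth, equal to one on $\{\rho_r\le2h_r\}$ and zero on $\{\rho_r\ge3h_r\}$, with $|\partial^\alpha\chi_r|\lesssim h_r^{-|\alpha|}$.

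\emph{Step 2: the recursion.}
Start with $U_{j+1}=\chi(x/h_{j+1})\,t^j$, where $\chi$ is smooth, is supported in the unit ball, and has $\chi(0)=1$.
For $r=j,\dots,1$, use the objects of Step 1 for that $r$.
Let $Z_\nu$ be the quotient in the polynomial division of $U_{r+1}$ by $\Pi_\nu$, and define
\[
V_r=U_{r+1}-\sum_\nu w_\nu\Pi_\nu Z_\nu,\qquad U_r=\chi_r\sum_\nu w_\nu\Pi_\nu Z_\nu,\qquad P=U_{j+1}-\sum_{r=1}^jV_r .
\]
Each $V_r$ is an average of remainders, so its degree in $t$ is at most $r-1$.
In particular, $p_j(0)=1$.
By (\ref{eq:annihilate}), $U_{r+1}-V_r=U_r$ at $t=b(x)$.
Hence $P(b(x),x)=U_1(b(x),x)$.
Also, $U_r(\cdot,x)=0$ unless $|x|\le h_{j+1}$ and $\rho_i(x)\le3h_i$ for all $r\le i\le j$.

\emph{Step 3: derivative bounds.}
We claim that, for every multi-index $\alpha$ in $(t,x)$ and $0\le r\le j$,
\begin{equation}\label{eq:induction}
|\partial^\alpha U_{r+1}|\lesssim\Lambda_rh_{r+1}^{r-|\alpha|}\quad\text{at }t=b(x).
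\end{equation}
This holds for $r=j$, because $|b(x)|\lesssim h_{j+1}$ on the support.
Suppose it holds for some $r\ge1$.
Since $U_{r+1}$ is a polynomial in $t$, it then holds for all $t$ with $|t-b(x)|\lesssim h_{r+1}$.
On the support of $U_{r+1}$ we have $\sigma\lesssim h_{r+1}$.

The quotient $Z_\nu(t,x)$ is the divided difference of $U_{r+1}(\cdot,x)$ at the nodes $t$ and $\ell_i(x)$, $i\in I_\nu$.
By the Hermite--Genocchi formula, it is an integral of $\partial_t^rU_{r+1}$ over convex combinations of these nodes.
The nodes are linear in $(t,x)$, so $|\partial^\alpha Z_\nu|\lesssim\Lambda_rh_{r+1}^{-|\alpha|}$ at $t=b(x)$ on the support of $w_\nu$.
There we also have $|\partial^\alpha\Pi_\nu|\lesssim\sigma^{r-|\alpha|}$.
Leibniz's rule gives
\begin{equation}\label{eq:sum}
\Big|\partial^\alpha\sum_\nu w_\nu\Pi_\nu Z_\nu\Big|\lesssim\Lambda_r\sigma^{r-|\alpha|}\quad\text{at }t=b(x).
\end{equation}
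On the support of $\chi_r$ we have $h_r\le\sigma\le3h_r$.
So $|\partial^\alpha U_r|\lesssim\Lambda_rh_r^{r-|\alpha|}=\Lambda_{r-1}h_r^{r-1-|\alpha|}$, which completes the induction.

\emph{Step 4: smoothness of the coefficients.}
For $i\le r-1$, (\ref{eq:induction}) and (\ref{eq:sum}) give
\[
|\partial_t^i\partial_x^\beta V_r|\lesssim\Lambda_r\big(h_{r+1}^{1-|\beta|}+\sigma^{1-|\beta|}\big)\quad\text{at }t=b(x),
\]
and higher derivatives in $t$ vanish.
On the support, $b$ is bounded and $h_r\le\sigma\lesssim1$.
So the coefficients of $V_r$ are $O(\Lambda_r)$, and their derivatives of order $|\beta|\ge1$ are $O(\Lambda_rh_r^{1-|\beta|})$.
Interpolating between orders $N$ and $N+1$ bounds their $C^s$ norms by a multiple of $\Lambda_rh_r^{1-s}=\delta^{-1}$.
The coefficient of $U_{j+1}$ has $C^s$ norm $O(h_{j+1}^{-s})=O(\delta^{-1})$.

\emph{Step 5: the integral.}
By (\ref{eq:induction}), $|P(b(x),x)|\lesssim\Lambda_0$.
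Where it is nonzero, $|x|\le h_{j+1}$, and some ordering $i_0,\dots,i_j$ of the pieces has $|\ell_{i_r}(x)-\ell_{i_0}(x)|\le3h_r$ for $1\le r\le j$.
These $j$ linear forms are independent, so the set has volume $O(\Lambda_0h_{j+1}^{d-j})$.
The last identity in (\ref{eq:balance}) completes the proof.
\end{proof}

We now prove the theorem.
In the first structure, $X$ has a fixed smooth positive density, and $(A,G)$ has the standard bivariate normal density $f_0$, independently of $X$.
Let $\delta=n^{-1/q}$, and fix $H\in C_c^\infty(\R^2)$ with $\iint H=1$.
Form $\Delta_x$ as in (\ref{eq:ghost}), with $k$ replaced by $j$ and $P$ taken from Lemma \ref{lem:multiscale}.
In the second structure, $(A,G)$ has the conditional density $f_0+\eta\delta\Delta_x$.

Since $\delta|p_i|\lesssim1$, this is a positive density for small fixed $\eta>0$.
For $\varphi(y)=y^j/j!$, (\ref{eq:ghost}) shows that the perturbation adds $(-1)^j\eta\delta P(t,x)$ to $F_\varphi$.
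So both structures belong to $\mathcal P$ when $C$ is large, and their values of $\E[G^j\mid X=0]$ differ by $j!\,\eta\delta$.

The conditional densities of $Y$ differ by $\eta\delta P(b(x),x)\,\mathcal R_{b(x)}\partial_a^jH$.
For $x$ near zero, the last factor is bounded and is supported in a fixed compact set, on which the Gaussian density of $Y$ is bounded below.
The $\chi^2$ divergence for one observation is therefore at most a constant times
\[
\eta^2\delta^2\int P(b(x),x)^2dx\lesssim\eta^2\delta^q=\eta^2/n .
\]
The Kullback--Leibler divergence between the two sample laws is thus $O(\eta^2)$.
For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/2$.
Under one of the two structures, any estimator then errs by at least $j!\,\eta\delta/2$ with probability at least $1/4$. \qed

\begin{thebibliography}{99}

\bibitem{bh} Beran, R. and P. Hall (1992) ``Estimating Coefficient Distributions in Random Coefficient Regressions,'' \textit{Annals of Statistics}, Vol. 20, No. 4, pp. 1970--1984.

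\bibitem{bp} Botosaru, I. and J. L. Powell (2026) ``Moments of Random Coefficients in Short Panels,'' arXiv:2608.31085.

\bibitem{clpw} Card, D., D. S. Lee, Z. Pei, and A. Weber (2015) ``Inference on Causal Effects in a Generalized Regression Kink Design,'' \textit{Econometrica}, Vol. 83, No. 6, pp. 2453--2483.

\bibitem{cty} Cattaneo, M. D., R. Titiunik, and R. R. Yu (2025) ``Estimation and Inference in Boundary Discontinuity Designs: Location-Based Methods,'' arXiv:2505.05670.

\bibitem{ccs} Chen, H., H. D. Chiang, and Y. Sasaki (2020) ``Quantile Treatment Effects in Regression Kink Designs,'' \textit{Econometric Theory}, Vol. 36, No. 6, pp. 1167--1191.

\bibitem{cs} Chiang, H. D. and Y. Sasaki (2019) ``Causal Inference by Quantile Regression Kink Designs,'' \textit{Journal of Econometrics}, Vol. 210, No. 2, pp. 405--433; arXiv:1605.09773.

\bibitem{gl} Glaeser, G. (1958) ``\'Etude de quelques alg\`ebres tayloriennes,'' \textit{Journal d'Analyse Math\'ematique}, Vol. 6, pp. 1--124.

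\bibitem{go} Gontcharoff, W. (1930) ``Recherches sur les d\'eriv\'ees successives des fonctions analytiques,'' \textit{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, Vol. 47, pp. 1--78.

\bibitem{hn} Hausman, J. A. and W. K. Newey (2016) ``Individual Heterogeneity and Average Welfare,'' \textit{Econometrica}, Vol. 84, No. 3, pp. 1225--1248.

\bibitem{hv} Heckman, J. and E. Vytlacil (1998) ``Instrumental Variables Methods for the Correlated Random Coefficient Model,'' \textit{Journal of Human Resources}, Vol. 33, No. 4, pp. 974--987.

\bibitem{hh} Hermann, P. and H. Holzmann (2025) ``Bounded Support in Linear Random Coefficient Models: Identification and Variable Selection,'' \textit{Econometric Theory}; arXiv:2107.03245.

\bibitem{hm} Hoderlein, S. and E. Mammen (2007) ``Identification of Marginal Effects in Nonseparable Models without Monotonicity,'' \textit{Econometrica}, Vol. 75, No. 5, pp. 1513--1518.

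\bibitem{ho} H\"ormander, L. (1990) \textit{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer: Berlin.

\bibitem{la} Landais, C. (2015) ``Assessing the Welfare Effects of Unemployment Benefits Using the Regression Kink Design,'' \textit{American Economic Journal: Economic Policy}, Vol. 7, No. 4, pp. 243--278.

\bibitem{lo} Louis, A. K. (1981) ``Ghosts in Tomography: The Null Space of the Radon Transform,'' \textit{Mathematical Methods in the Applied Sciences}, Vol. 3, pp. 1--10.

\bibitem{mt} Masten, M. A. and A. Torgovitsky (2016) ``Identification of Instrumental Variable Correlated Random Coefficients Models,'' \textit{Review of Economics and Statistics}, Vol. 98, No. 5, pp. 1001--1005.

\bibitem{ma} Mather, J. N. (1968) ``Stability of $C^\infty$ Mappings: I. The Division Theorem,'' \textit{Annals of Mathematics}, Vol. 87, No. 1, pp. 89--104.

\bibitem{nst} Nielsen, H. S., T. S\o rensen, and C. Taber (2010) ``Estimating the Effect of Student Aid on College Enrollment: Evidence from a Government Grant Policy Reform,'' \textit{American Economic Journal: Economic Policy}, Vol. 2, No. 2, pp. 185--215.

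\bibitem{sa} Sasaki, Y. (2015) ``What Do Quantile Regressions Identify for General Structural Functions?,'' \textit{Econometric Theory}, Vol. 31, No. 5, pp. 1102--1116.

\bibitem{sw} Schindl, K. and L. Wasserman (2026) ``Distributional Discontinuity Design,'' arXiv:2602.19290.

\bibitem{vdv} van der Vaart, A. W. (1998) \textit{Asymptotic Statistics}, Cambridge University Press: Cambridge.

\bibitem{wz} Wang, Z. and Z. Zhang (2025) ``A Unified Framework for Identification and Inference of Local Treatment Effects in Sharp Regression Kink Designs,'' arXiv:2506.11663.

\end{thebibliography}
\end{document}
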